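# The Price of Reward Noise in GFlowNets: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu (2025) bounds the cost of additive reward noise in Generative Flow Networks (GFlowNets) by a term of order $Z^2\sigma^2/(\epsilon^2R_{\min}^4)$. We determine how far such a bound can be improved by any algorithm. For Gaussian noise, we show that the noise adds
$$\Theta\Big(\frac{\sigma^2}{Z}\sum_x\frac{\log(1+R(x)/R_{\min})}{R(x)}\Big)$$
reward evaluations to the cost of one *exact* sample from $R/Z$. The lower bound holds at each individual reward function satisfying a mild condition, and training cannot amortize it. The upper bound is attained with any full-support GFlowNet as a proposal. We also find the minimax cost of $\epsilon$-accurate sampling, with no logarithmic gaps. For fixed $R_{\min}>0$, it stays bounded under Gaussian noise, grows as $\sqrt{\log(1/\epsilon)}$ under sub-Gaussian noise, and grows as $1/\epsilon$ under finite variance. Finally, we give the optimal rates for learning the whole distribution. In each of these problems, the worst-case exponent of $1/R_{\min}$ is zero or one.

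## 1 Introduction

A GFlowNet [2] builds an object step by step and aims to finish at $x$ with probability proportional to a reward $R(x)$. When rewards come from an experiment or a simulation, evaluations are both costly and noisy. Yu [1] analyzed additive noise of variance $\sigma^2$. Theorem 9 of that paper states that small noise multiplies the sample complexity by at most $1+CZ^2\sigma^2/(\epsilon^2R_{\min}^4)$, where $Z$ is the total reward. Its Theorem 8 bounds the drift of the target distribution. These estimates single out the minimum reward as the main source of fragility.

Other GFlowNet theory treats training with exact rewards [3], or the bias that random rewards cause in logarithmic losses [4]. The closest techniques come from exact simulation. The Bernoulli race [5] samples in proportion to unknown means when observations are bounded and nonnegative. Additive noise destroys nonnegativity, and Jacob and Thiery [6] proved that it cannot be restored without assumptions on the noise. For bounded or Gaussian noise, general Bernoulli factories [7, 8] show that exact samplers exist, and Huber [9] found the optimal order of the worst-case cost of multiplying the bias of a coin. Chen, Chewi, Daskalakis and Rakhlin [10] recently studied noise in a *log*-density or its gradient (see also [11]). They obtained polylogarithmic dependence on $1/\epsilon$ for light tails and the rate $1/\epsilon$ for finite variance.

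These works do not determine how the cost depends on the rewards. The bounds in [1] have no matching lower bounds. Huber's guarantee depends on the range of the observations and on the smallest permitted mean, even when the variance is small and the actual mean is large. In the model of [10], noise never makes a density estimate negative, so no reward floor appears.

This paper settles the question up to absolute constants. The main result is an exact sampler that is optimal instance by instance. It rests on a new way of turning signed observations into a coin whose bias is exactly proportional to their mean. The same construction gives the minimax rates for approximate sampling. For comparison with [1], we also derive the minimax rates for learning, by standard methods.

## 2 Preliminary

Let $S_T$ be the set of terminal states of a finite DAG, all reachable from the initial state, and let $n=|S_T|$. For a nonzero reward $R\ge0$, put
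$$Z=\sum_xR(x),\qquad \bar R=Z/n,\qquad P_R=R/Z .$$
The number $R_{\min}$ is a known lower bound on $R$. Forward and backward policies give positive trajectory probabilities $P_F(\tau)$ and $P_B(\tau\mid x)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. We write $y^\pm=\max(\pm y,0)$.

**Definition 1 (Noisy Rewards).** A *query* at $x$ returns an independent draw $Y$ from a law $\nu_x$ with mean $R(x)$. For a known $\sigma>0$, we consider three nested models:

- **Gaussian:** $\nu_x=\mathcal N(R(x),\sigma^2)$.
- **Sub-Gaussian:** $\mathbb E e^{\lambda(Y-R(x))}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
- **Finite variance:** $\operatorname{Var}Y\le\sigma^2$.

The noise is redrawn at every evaluation. If it were drawn only once per state, repeated queries would be useless and arbitrary accuracy would be impossible.

**Definition 2 (Algorithms).** An algorithm queries terminal states adaptively, may use arbitrary internal randomness, and halts almost surely on each admissible input. It makes $N_x$ queries at $x$, and its *cost* is $\mathbb EN$, where $N=\sum_xN_x$. An *$\epsilon$-sampler* outputs a state whose law is within total variation (TV) distance $\epsilon$ of $P_R$ on each admissible input. It is *exact* if $\epsilon=0$.

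A training trajectory with its reward is one query. Our lower bounds therefore cover training followed by generation, for every objective, architecture and exploration rule.

A *$p$-coin* is a procedure that returns 1 with probability $p$ and 0 otherwise. We use the following result as a black box.

**Fact 1 (Linear Factory, Huber [9]).** *Given $c>1$ and $\gamma\in(0,1)$, there is a procedure that turns any $p$-coin with $cp\le1-\gamma$ into a $cp$-coin, using at most $9.5c/\gamma$ flips in expectation.*

Thus, for every $c>0$ with $cp\le1/2$, we can *scale* a coin by $c$ with at most $19c$ expected flips. For $c\le1$, flip it with probability $c$ and otherwise return 0.

## 3 Main Theory

We first characterize the cost of exact sampling at each reward function. We then allow an error $\epsilon$ and identify the effect of the noise tails. Last, we turn to learning the whole distribution. All proofs are in the appendices.

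### 3.1 Exact Sampling

The drift bound in [1] measures the error that noise leaves in the terminal distribution. We ask what it costs to remove this error entirely. For $R_{\min}>0$, define
$$\Gamma(R)=\frac{\sigma^2}{Z}\sum_{x\in S_T}\frac{\log(1+R(x)/R_{\min})}{R(x)} .$$

**Theorem 1 (Exact Correction of Any GFlowNet).** *Assume Gaussian noise and $R\ge R_{\min}>0$. Suppose we are given $P_F$, $P_B$ and a number $K$ such that*
$$R(x)P_B(\tau\mid x)\le K\,P_F(\tau)$$
*for every $x$ and every trajectory $\tau$ ending at $x$. There is an exact sampler, which does not know $Z$, with*
$$\mathbb EN\lesssim K/Z+\Gamma(R).$$
*In particular, given ceilings $B_x\ge R(x)$, there is an exact sampler with $\mathbb EN\lesssim Z^{-1}\sum_xB_x+\Gamma(R)$.*

**Theorem 2 (Instance-wise Lower Bound).** *Assume Gaussian noise and $R_{\min}>0$. Suppose an algorithm outputs $k$ independent exact samples for every reward in $\prod_x[R_{\min},B_x]$. At every $R$ in this box that satisfies $2R(x)\le B_x\le Z$ for all $x$,*
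$$\mathbb E_RN\ \ge\ \max\Big\{\frac1{8Z}\sum_xB_x,\ \ \frac k2\,\Gamma(R)\Big\}.$$

For $k=1$ the two theorems match. Even an exact sampler tuned to one such reward cannot beat Theorem 1 there by more than an absolute constant. There are four further consequences.

- **Noise and policy quality contribute additively.** The smallest valid $K/Z$ is the discrepancy $\max_\tau P_{\rm target}(\tau)/P_F(\tau)$ of [1, Theorem 4], with $P_{\rm target}=RP_B/Z$. The noise term depends on neither the policy nor the trajectory length.
- **Small rewards count in proportion to their number.** We always have $\Gamma(R)\le\sigma^2/(\bar RR_{\min})$. This order is attained when a constant fraction of the states sit at the floor.
- **The floor matters even when no state is near it.** For a flat reward, $\Gamma=(\sigma/\bar R)^2\log(1+\bar R/R_{\min})$. Letting $R_{\min}\to0$ shows that exactness without a known floor has infinite cost.
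- **Training does not amortize the noise.** The lower bound grows linearly in $k$, however the queries are shared between samples.

Theorem 1 rests on the following statement about a single state.

**Proposition 1 (Exact Coins from Signed Observations).** *Suppose we can draw independent copies of $Y$, whose unknown mean $\mu$ lies in a known interval $[r,B]$ with $r>0$. Let $b$ and $\sigma$ be known, and put*
$$H_1=\frac{\sigma^2}r,\qquad H_2=\frac{\sigma^2}{\mu}\log\Big(1+\frac\mu r\Big).$$
*There is a $\mu/(2B)$-coin whose expected number of draws is*

1. *$\lesssim(b+H_1)/B$, if $|Y|\le b$ and $\operatorname{Var}Y\le\sigma^2$;*
2. *$\lesssim(b+H_2)/B$, if $|Y|\le b$ and $Y$ is sub-Gaussian with parameter $\sigma$;*
3. *$\lesssim1+H_2/B$, if $Y\sim\mathcal N(\mu,\sigma^2)$.*

For bounded $Y$, a direct use of Fact 1 gives the bound $O(b^2/(rB))$. Part 1 replaces the squared range by the variance, and Part 2 also adapts to the true mean.

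This improves the guarantee even for the classical problem of doubling a coin. Let $p\in[1/4,(1-r)/2]$ and $v=1-2p$. Apply Part 2 with $B=1/2$ to a $\pm1$ variable of mean $v$, and complement the result. This gives a $2p$-coin from $O(v^{-1}\log(1+v/r))$ flips, whereas Fact 1 guarantees $O(1/r)$.

The construction writes a mean as the expected positive part of a sample average minus its expected negative part. A random-walk identity turns each part into a coin that can stop early. An independent stream chooses the sample size so that the negative part is small. That part is then subtracted exactly from a reserve of size $r/2$.

### 3.2 Approximate Sampling

Allowing an error lets us drop both the positive floor and the Gaussian assumption. Put
$$\kappa=\sigma/\bar R,\qquad \rho=R_{\min}/\bar R .$$
Fix $Z$, $0\le\rho\le1/2$ and $6\le D\le n$, all known to the algorithm, and consider
$$\mathcal C=\Big\{R:\ \sum_xR(x)=Z,\ \ \rho\bar R\le R(x)\le D\bar R\ \text{ for all }x\Big\}.$$
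Here $D$ bounds the discrepancy of a uniform proposal.

**Theorem 3 (Minimax Sampling Cost).** *For $0\le\epsilon\le1/200$, the least worst-case cost of an $\epsilon$-sampler on $\mathcal C$ has the following order, with $1/0=\infty$.*

| Noise | Cost |
|---|---|
| Gaussian | $D+\dfrac{\kappa^2}{\max(\rho,\epsilon)}$ |
| Sub-Gaussian | $D+\dfrac{\kappa^2}{\max(\rho,\epsilon)}+\kappa\sqrt{\log(1/\epsilon)}$ |
| Finite variance | $D+\dfrac{\kappa^2}{\epsilon}$ |

The number of states does not appear, and the dependence on accuracy is never worse than $1/\epsilon$. A reward floor helps under light tails, but it gives no improvement in order if only the variance is known. Gaussian and sub-Gaussian noise also separate, since only the former permits exact sampling at finite cost.

Yu [1] recommends adding a small constant to every reward. Our optimal samplers do this, with a constant of order $\epsilon\bar R$.

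### 3.3 Learning

A learner must output a distribution $\hat P$ that is close to $P_R$. This is a stronger requirement than sampling, where the output law averages over the noise.

**Theorem 4 (Minimax Learning Cost).** *Let $0<\epsilon\le1/200$, and require success with probability at least $3/4$ throughout $\mathcal C$. In each of the three noise models, and also when $\sigma=0$, the least worst-case cost has order*
$$n\Big(1+\frac{\kappa^2}{\epsilon^2}\Big)\qquad\text{for }\ \mathrm{TV}(P_R,\hat P)\le\epsilon,$$
$$n\Big(1+\frac{\kappa^2}{\epsilon^2\max(\rho,\epsilon^2)}\Big)\qquad\text{for }\ \mathrm{KL}(P_R\|\hat P)\le\epsilon^2 .$$

Attaching the same backward policy to two terminal laws preserves both divergences. The theorem therefore also applies to normalized trajectory flows with a fixed $P_B$.

In our notation, the multiplier in [1, Theorem 9] is $1+Cn^2\kappa^2/(\epsilon^2\rho^4)$. It gives constant overhead when $\kappa\lesssim\epsilon\rho^2/n$. Theorem 4 shows that the true threshold in total variation is $\kappa\asymp\epsilon$. Thus the factors $n^2$ and $\rho^{-4}$ can be removed, while $\kappa^2/\epsilon^2$ cannot be improved. Accuracy in KL divergence costs one power of $1/\rho$, down to $\rho=\epsilon^2$.

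## 4 Limitations and Future Work

- **Query model.** We count reward evaluations only. The Gaussian sampler uses exact Brownian bridges as internal randomness, and we have not optimized constants.
- **Particular objectives.** The upper bounds use a rejection step or a tabular estimator. We do not claim that gradient descent on a balance loss attains them.
- **Structured rewards.** The lower bounds concern the stated reward classes. Smoothness or a parametric model can make one state informative about another.
- **Instance optimality with error.** Theorem 3 is a minimax statement. An instance-wise version would have to decide where to spend the permitted error.

## 5 Conclusion

We have determined the cost of additive reward noise for exact sampling, approximate sampling and learning. The fourth power of $1/R_{\min}$ in [1] is not intrinsic to any of these tasks. One power is necessary for exact Gaussian sampling in the worst case, and a logarithm remains even for a flat reward. The functional $\Gamma(R)$ describes the cases in between.

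## A Proofs of Exact Sampling

We repeatedly use Wald's identity. If independent copies of a subroutine are called adaptively, the expected total cost is the expected number of calls times the expected cost of one call.

We begin with two known lemmas. The first is a form of the Kac–Spitzer identity [12].

**Lemma 1.** *Let $X_1,X_2,\dots$ be i.i.d. and integrable, with partial sums $W_j$ and averages $\bar X_j=W_j/j$. Then*
$$\mathbb E\Big(\min_{1\le j\le m}W_j\Big)^+=\mathbb E\bar X_m^+ .$$

*Proof.* Extend $X_1,\dots,X_m$ periodically, and use the partial sums of this periodic sequence. Put $J_i=\min_{i<j\le i+m}W_j$. We claim that
$$\sum_{i=1}^m(J_i-W_i)^+=W_m^+ .$$
If $W_m\le0$, then $J_i\le W_{i+m}\le W_i$, so every term vanishes. If $W_m>0$, then $W_{i+m}>W_i$, so $J_{i-1}=\min(W_i,J_i)$. The $i$-th term is then $J_i-J_{i-1}$, and the sum is $J_m-J_0=W_m$. By cyclic symmetry, each term has the law of $(\min_{1\le j\le m}W_j)^+$. ∎

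The second is the usual change of measure for adaptive sampling; see [14].

**Lemma 2.** *Suppose an algorithm with finitely many possible outputs halts almost surely under reply laws $\nu$ and $\nu'$. Its output laws $\mathbb Q$ and $\mathbb Q'$ satisfy*
$$\mathrm{KL}(\mathbb Q\|\mathbb Q')\le\sum_x\mathbb E_\nu N_x\,\mathrm{KL}(\nu_x\|\nu'_x),\qquad \mathrm{TV}(\mathbb Q,\mathbb Q')\le\sum_x\mathbb E_\nu N_x\,\mathrm{TV}(\nu_x,\nu_x').$$

*Proof.* For the first bound, truncate after $t$ queries, with a special output if the algorithm has not halted. Apply the chain rule and data processing. Then let $t\to\infty$ and use lower semicontinuity of KL divergence.

For the second, share the internal randomness and couple the replies maximally while the two runs agree. A union bound over the first disagreement gives the claim. ∎

### Proof of Proposition 1, Parts 1 and 2

Write $H=H_1$ in Part 1 and $H=H_2$ in Part 2. In both cases, $\operatorname{Var}Y\le\sigma^2$ and $\sigma^2/\mu\lesssim H$. Put $X=Y-r/2$ and $a=\mathbb EX$. Since $r\le\mu\le b$, we have $|X|\le2b$ and $\mu/2\le a\le\mu$.

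**Step 1: a random sample size.** Let $m_*$ be the least element of $\{1,2,4,\dots\}$ with $m_*\ge256\sigma^2/r^2$. For powers of two $m<m_*$, set
$$\theta_m=\frac{\sigma\sqrt{m_*}}m\quad\text{in Part 1},\qquad \theta_m=\sigma\sqrt{\frac{2\log(m_*/m)}m}\quad\text{in Part 2}.$$
The second boundary is of the type used by Lai [13]. Chebyshev's inequality and the sub-Gaussian tail bound give, respectively,
$$\Pr\big(\pm(\bar X_m-a)\ge\theta_m\big)\le m/m_*\quad\text{for each sign}.\tag{1}$$

Take a second stream $X'_1,X'_2,\dots$ of copies of $X$, independent of the main stream $X_1,X_2,\dots$. Say that *test $m$ passes* if the average of $X'_m,\dots,X'_{2m-1}$ is at least $2\theta_m$. Different tests use disjoint draws. Let $M$ be the first power of two below $m_*$ whose test passes, or $m_*$ if there is none. Define
$$\alpha=\mathbb E\bar X_M^+,\qquad\beta=\mathbb E\bar X_M^- .$$
Since $M$ is independent of the main stream, $\alpha-\beta=a$. Equivalently,
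$$\mu=\alpha+(r/2-\beta).\tag{2}$$

**Step 2: $\beta\le r/4$.** Let $\beta_m=\mathbb E\bar X_m^-$. Since $a>0$, we have $\bar X_m^-\le|\bar X_m-a|\,\mathbf 1\{\bar X_m<0\}$. By Cauchy–Schwarz,
$$\beta_m\le\frac\sigma{\sqrt m}\sqrt{\Pr(\bar X_m<0)} .$$
Split the sum $\beta=\sum_m\Pr(M=m)\beta_m$ into two groups.

- If $m=m_*$, or if $m<m_*$ and $a>\theta_m$, then $\beta_m\le\sigma/\sqrt{m_*}$. The second case uses (1). These terms contribute at most $\sigma/\sqrt{m_*}$ in total.
- If $m<m_*$ and $a\le\theta_m$, then test $m$ passes with probability at most $m/m_*$, by (1). The term is therefore at most $\sigma\sqrt m/m_*$.

Consequently,
$$\beta\le\frac\sigma{\sqrt{m_*}}\Big(1+\sum_{i\ge1}2^{-i/2}\Big)\le\frac{4\sigma}{\sqrt{m_*}}\le\frac r4 .$$

**Step 3: $\mathbb EM\lesssim1+H/\mu$.** This is immediate if $m_*=1$. Otherwise $m_*\le512\sigma^2/r^2$. Put
$$m_0=1+\frac{91\sigma^2}{ra}\quad\text{in Part 1},\qquad m_0=1+\frac{64\sigma^2}{a^2}\log\frac{4a}r\quad\text{in Part 2}.$$
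Since $a\ge r/2$, both choices satisfy $m_0\ge32\sigma^2/a^2$.

For $m_0\le m<m_*$ we have $\theta_m\le a/4$. In Part 1 this follows from $4\sqrt{512}<91$. In Part 2 it follows from $m_*/m\le16a^2/r^2$. By Chebyshev's inequality, each such test fails with probability at most $4\sigma^2/(ma^2)\le1/4$.

Let $m_1\le2m_0$ be the least power of two that is at least $m_0$. Independence of the tests gives
$$\mathbb EM\le m_1+\sum_{i\ge0}2^im_1\Pr(M>2^im_1)\le m_1+\sum_{i\ge0}2^im_14^{-i-1}\le3m_0 .$$
The claim follows from $a\ge\mu/2$ and $\log(4a/r)\le2\log(1+\mu/r)$.

**Step 4: coins for $\alpha$ and $\beta$.** Draw $U$ uniformly from $[0,2b]$. In round $j$, draw $X_j$ and two further elements of the second stream. These suffice to decide whether $M=j$. If $W_j\le U$, return 0. Otherwise return 1 if $M=j$, and continue if $M>j$.

Since $\min_{i\le j}W_i\le X_1\le2b$, Lemma 1 gives
$$\Pr\Big(\min_{1\le i\le j}W_i>U\Big)=\frac{\mathbb E\bar X_j^+}{2b}.$$
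Conditioning on $M$ shows that the procedure is an $\alpha/(2b)$-coin. Negating the main stream, and leaving the second stream unchanged, gives a $\beta/(2b)$-coin.

Round $j+1$ occurs exactly when $M>j$ and the walk has stayed above $U$. Also, $\mathbb E|\bar X_j|\le\mu+\sigma/\sqrt j$. For either coin, the expected number of rounds is thus at most
$$1+\frac1{2b}\sum_{j\ge1}\Pr(M>j)\Big(\mu+\frac\sigma{\sqrt j}\Big)\le1+\frac{\mu\,\mathbb EM+2\sigma\sqrt{\mathbb EM}}{2b}\lesssim1+\frac Hb .$$
The last inequality uses $2\sigma\sqrt{\mathbb EM}\le\mu\,\mathbb EM+\sigma^2/\mu$, Step 3 and $\mu\le b$. Each round takes three draws.

**Step 5: exact subtraction.** Scale the $\beta/(2b)$-coin by $4b/r$. This is allowed because $2\beta/r\le1/2$ by Step 2. Complementing the result gives a $(1-2\beta/r)$-coin.

Run this coin with probability $r/(4b)$, and otherwise return 0. The result is an $(r/2-\beta)/(2b)$-coin. Its expected number of calls to the $\beta/(2b)$-coin is at most
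$$\frac r{4b}\cdot19\cdot\frac{4b}r=19 .$$

Now choose between this coin and the $\alpha/(2b)$-coin with equal probability. By (2), we obtain a $\mu/(4b)$-coin of cost $\lesssim1+H/b$. Scaling by $2b/B$ gives a $\mu/(2B)$-coin of cost $\lesssim(b+H)/B$. ∎

### Proof of Proposition 1, Part 3

Interpolate the partial sums of the observations by independent Brownian bridges with variance parameter $\sigma^2$. This requires no knowledge of $\mu$. The result is a Brownian motion with drift $\mu$ and variance parameter $\sigma^2$. Revealing it up to time $t$ takes $\lceil t\rceil$ draws.

Put $h=\sigma^2/(4B)$ and $T_0=0$. Let $T_i$ be the first time after $T_{i-1}$ at which the path has moved by $\pm h$, and let $V_i$ be the sign of that move. By the strong Markov property, the pairs $(V_i,T_i-T_{i-1})$ are i.i.d. The standard exit formulas give
$$v:=\mathbb EV_i=\tanh\frac\mu{4B}\in\Big[\frac\mu{5B},\frac\mu{4B}\Big],\qquad\mathbb E(T_i-T_{i-1})=\frac{hv}\mu\le\frac{\sigma^2}{16B^2}.$$

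By Hoeffding's lemma, $V_i$ is sub-Gaussian with parameter 1. Apply Part 2 to these signs, with range bound 1, floor $r/(5B)$ and ceiling $1/4$. We get a $2v$-coin whose expected number of signs is
$$\lesssim1+\frac{\log(1+5Bv/r)}v\lesssim\frac B\mu\log\Big(1+\frac\mu r\Big).\tag{3}$$

Next use the series
$$\frac\mu{4B}=\operatorname{artanh}v=\sum_{j\text{ odd}}\frac{2^{-j}}j(2v)^j .$$
Choose an odd $j\ge1$ with probability $2^{-j}/j$, and return 0 with the remaining probability. If $j$ is chosen, return the product of $j$ flips of the $2v$-coin. This is a $\mu/(4B)$-coin, and it uses fewer than one flip in expectation. Scale it by 2.

Use one Brownian path for the whole procedure. The number $I$ of signs consumed is a stopping time whose expectation obeys (3). By Wald's identity, the expected number of draws is at most
$$1+\mathbb ET_I\le1+\frac{\sigma^2\,\mathbb EI}{16B^2}\lesssim1+\frac{H_2}B .\qquad∎$$

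### Proof of Theorem 1

Draw $\tau\sim P_F$, let $x$ be its terminal state, and put $B(\tau)=KP_F(\tau)/P_B(\tau\mid x)\ge R(x)$. Flip the $R(x)/(2B(\tau))$-coin from Part 3 of Proposition 1, with $r=R_{\min}$. Output $x$ on success, and otherwise start again.

A round outputs $x$ with probability
$$\sum_{\tau\to x}P_F(\tau)\frac{R(x)}{2B(\tau)}=\frac{R(x)}{2K}.$$
The output law is therefore $P_R$, and the expected number of rounds is $2K/Z$.

Let $H_x=\sigma^2\log(1+R(x)/R_{\min})/R(x)$. The expected cost of a round is
$$\lesssim\sum_x\sum_{\tau\to x}P_F(\tau)\Big(1+\frac{H_x}{B(\tau)}\Big)=1+\frac1K\sum_xH_x .$$
Multiplying by $2K/Z$ proves the first claim. For the second, take $K=\sum_xB_x$, propose $x$ directly with probability $B_x/K$, and use the ceiling $B_x$. ∎

### Proof of Theorem 2

Fix $x$, and put $\mu=R(x)$ and $p=\mu/Z\le1/2$. Let $R'$ agree with $R$ except that $R'(x)=\lambda\mu$, where $R_{\min}/\mu<\lambda\le2$ and $\lambda\ne1$. Then $R'$ lies in the box, and
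$$\mathrm{KL}(P_R\|P_{R'})=\log\big(1+p(\lambda-1)\big)-p\log\lambda .$$
The right side is concave in $p$ and vanishes at $p=0$. Comparing with its value at $p=1/2$ gives
$$\mathrm{KL}(P_R\|P_{R'})\ge p\log\Big(1+\frac{(1-\lambda)^2}{4\lambda}\Big)\ge\frac{p(1-\lambda)^2}4\log\Big(1+\frac1\lambda\Big).$$
The second step uses $\log(1+sy)\ge s\log(1+y)$ for $s\in[0,1]$.

On the other hand, Lemma 2 gives
$$k\,\mathrm{KL}(P_R\|P_{R'})\le\mathbb E_RN_x\,\frac{(1-\lambda)^2\mu^2}{2\sigma^2}.$$
Cancel $(1-\lambda)^2$ and let $\lambda\downarrow R_{\min}/\mu$. We obtain
$$\mathbb E_RN_x\ge\frac{k\sigma^2}{2Z\mu}\log\Big(1+\frac\mu{R_{\min}}\Big).$$

Now take $R'(x)=B_x$ instead. The TV bound in Lemma 2, applied to the first output, gives
$$\mathbb E_RN_x\ge P_{R'}(x)-P_R(x)=\frac{(B_x-\mu)(Z-\mu)}{Z(Z+B_x-\mu)}\ge\frac{B_x}{8Z}.$$
Summing each of the two bounds over $x$ completes the proof. ∎

## B Proofs of Approximate Sampling

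In this appendix and the next, rescale so that $\bar R=1$. Then $Z=n$, $\sigma=\kappa$ and $R_{\min}=\rho$. For any reward $R'\ge0$ with total $Z'>0$, the triangle inequality gives
$$\mathrm{TV}(P_R,P_{R'})\le\frac{\|R-R'\|_1+|Z-Z'|}{2Z}\le\frac{\|R-R'\|_1}n .\tag{4}$$

### Proof of Theorem 3: upper bounds

There is nothing to prove when the stated bound is infinite. In the other cases, we modify the replies so that their means satisfy $R\le R'\le R+\epsilon$. We then propose uniform states and accept with an $R'(x)/(2B)$-coin, where $B=D+1$. The output has law $P_{R'}$, which is $\epsilon$-accurate by (4). The expected number of rounds is $2Bn/Z'\le2B$.

**Gaussian noise.** Add $\epsilon$ to every reply. Use Part 3 of Proposition 1 with floor $\rho+\epsilon$. Since $H_2\le H_1$, the total cost is $\lesssim D+\kappa^2/(\rho+\epsilon)$.

**The other two models.** Write $\xi=Y-R(x)$. We choose $t$ below so that $\mathbb E(|\xi|-t)^+\le\epsilon/4$. Clip each reply to $[-t,D+t]$, and then add $\epsilon/2$.

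Clipping changes the mean by at most $\epsilon/4$, so $R+\epsilon/4\le R'\le R+\epsilon$. It is 1-Lipschitz, so it does not increase the variance. Part 1 of Proposition 1, with $b=D+t+1$ and floor $\rho+\epsilon/4$, gives total cost
$$\lesssim D+t+\frac{\kappa^2}{\rho+\epsilon}.$$

Under finite variance, $(|\xi|-t)^+\le\xi^2/(4t)$, so $t=\kappa^2/\epsilon$ suffices. Under sub-Gaussian noise,
$$\mathbb E(|\xi|-t)^+\le\int_t^\infty2e^{-u^2/(2\kappa^2)}\,du\le\sqrt{2\pi}\,\kappa\, e^{-t^2/(2\kappa^2)},$$
so $t=\kappa\sqrt{2\log(1+11\kappa/\epsilon)}$ suffices. Since $\log(1+11\kappa/\epsilon)\le\log(1/\epsilon)+11\kappa$, this choice satisfies $t\lesssim1+\kappa^2+\kappa\sqrt{\log(1/\epsilon)}$. Both upper bounds follow. ∎

### Proof of Theorem 3: lower bounds

Let $Q<\infty$ be the worst-case cost of an $\epsilon$-sampler. It suffices to bound $Q$ below by each term separately. We may assume $\epsilon>0$, because an exact sampler is an $\epsilon$-sampler for every $\epsilon>0$. The first two arguments use Gaussian noise and so apply to all three models.

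**The term $D$.** Choose $m=\lfloor D/2\rfloor\ge3$ disjoint blocks of $s=\lceil n/D\rceil\le2n/D$ states each. Let $R^{(i)}$ equal $1/2+n/(2s)$ on block $i$ and $1/2$ elsewhere. This reward belongs to $\mathcal C$ and gives block $i$ probability at least $1/2$.

By Markov's inequality, under $R^{(i)}$ the sampler outputs a state of block $i$ within $10Q$ queries with probability at least $1/2-\epsilon-1/10\ge0.39$.

Run the same algorithm on the constant reward $1/2$, aborting it if it tries to exceed $10Q$ queries. This run can be coupled to agree with the run under $R^{(i)}$ until block $i$ is queried. Hence it queries or outputs a state of block $i$ with probability at least $0.39$. It can touch at most $10Q+1$ blocks, so $0.39m\le10Q+1$. Since $m\ge3$, this gives $Q\ge m/200\gtrsim D$.

**The term $\kappa^2/\max(\rho,\epsilon)$.** Take disjoint sets $A,A'$ of $\ell=\lfloor n/2\rfloor$ states each, and put $\omega=\ell/n\ge1/3$. Let $R_u$ equal $u$ on $A$, $2-u$ on $A'$, and 1 on any remaining state. For $\rho\le u\le3/2$, we have $R_u\in\mathcal C$ and $P_{R_u}(A)=\omega u$.

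Set $u=\max(\rho,6\epsilon)\le1/2$. Let $q$ and $q'$ be the probabilities of an output in $A$ under $R_u$ and $R_{3u}$. Since $\epsilon\le\omega u/2$, we have $q\le1.5\,\omega u$ and $q'\ge2.5\,\omega u$. We use the standard inequality
$$\mathrm{KL}(P\|P')\ge\sum_y\big(\sqrt{P(y)}-\sqrt{P'(y)}\big)^2 .\tag{5}$$
Together with Lemma 2, it gives
$$Q\,\frac{(2u)^2}{2\kappa^2}\ge\big(\sqrt{q'}-\sqrt q\big)^2\ge\frac u{24}.$$
Thus $Q\ge\kappa^2/(48u)$.

**The tail terms.** We adapt the rare-outlier arguments of [6] and [10, Proposition 4.1]. For $t\ge1$, put $p=9\epsilon/t$ and compare two systems of replies.

- In the first, every reply equals 1.
- In the second, each reply at a state of $A\cup A'$ is changed with probability $p$. A changed reply equals $1-t$ on $A$ and $1+t$ on $A'$.

The mean rewards are $R_1$ and $R_{1-9\epsilon}$. If both systems are admissible, the probabilities of an output in $A$ differ by at least $9\omega\epsilon-2\epsilon\ge\epsilon$. Lemma 2 then gives $pQ\ge\epsilon$, that is, $Q\ge t/9$.

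The first system is admissible in both non-Gaussian models. The second has variance at most $pt^2=9\epsilon t$. Under finite variance we may therefore take $t=\kappa^2/(9\epsilon)$.

For the sub-Gaussian model, we use the Kearns–Saul inequality, proved in [15]. For $E\sim\mathrm{Bernoulli}(p)$ with $0<p<1/2$ and all real $\lambda$, it states that
$$\log\mathbb Ee^{\lambda(E-p)}\le\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}.$$
For $p\le1/4$, the right side is at most $\lambda^2/(2\log(1/p))$. Here $p\le9\epsilon\le\sqrt\epsilon$, so the second system has squared sub-Gaussian parameter at most $2t^2/\log(1/\epsilon)$. We may therefore take $t=\kappa\sqrt{\log(1/\epsilon)/2}$.

If either choice gives $t<1$, then $Q\gtrsim t$ already follows from $Q\gtrsim D$. ∎

## C Proofs of Learning

### Proof of Theorem 4: upper bounds

Query each state $m$ times, and let $\bar Y_x$ be the average. For a threshold $u>0$, put $\hat R(x)=\max(\bar Y_x,u)$ and $\hat P=P_{\hat R}$. Propagating $\hat R$ backward through any $P_B$ gives a GFlowNet with this terminal law. We have
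$$|\hat R(x)-R(x)|\le|\bar Y_x-R(x)|+(u-\rho)^+ .\tag{6}$$

For TV, take $u=\epsilon/8$ and $m=1+\lfloor64\kappa^2/\epsilon^2\rfloor$. Equations (4) and (6) give
$$\mathbb E\,\mathrm{TV}(P_R,\hat P)\le\kappa/\sqrt m+u\le\epsilon/4 .$$

For KL, write $\hat Z=\sum_x\hat R(x)$. The inequality $\log y\le y-1$ gives
$$\mathrm{KL}(P_R\|\hat P)=\frac1n\sum_xR(x)\log\frac{R(x)}{\hat R(x)}+\log\frac{\hat Z}n\le\frac1n\sum_x\frac{(R(x)-\hat R(x))^2}{\hat R(x)} .$$
Take $u=\max(\rho,\epsilon^2/16)$ and $m=1+\lfloor16\kappa^2/(u\epsilon^2)\rfloor$. By (6), the expectation is at most
$$\frac{2\kappa^2}{mu}+\frac{2(u-\rho)^2}u\le\frac{\epsilon^2}4 .$$
In both cases, Markov's inequality gives success probability at least $3/4$ with $nm$ queries. Only the variance bound was used. ∎

### Proof of Theorem 4: lower bounds

We use Gaussian noise and Assouad's method for adaptive measurements, as in [16]. Form $\ell=\lfloor n/2\rfloor$ disjoint pairs of states $(x_i,y_i)$. Given $0<\Delta\le u\le1/2$ with $u\ge\rho$, and $w\in\{0,1\}^\ell$, define
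$$R_w(x_i)=u+\Delta w_i,\qquad R_w(y_i)=2-u-\Delta w_i .$$
Give any remaining state reward 1. Then $R_w\in\mathcal C$.

From the learner's output, set $\hat w_i=\mathbf 1\{n\hat P(x_i)>u+\Delta/2\}$. If $\hat w_i\ne w_i$, then $u+\Delta/2$ lies between $n\hat P(x_i)$ and $R_w(x_i)$. Such a coordinate contributes at least $\Delta/(4n)$ to the TV distance. It contributes at least $\Delta^2/(32un)$ to the right side of (5), because the square root has derivative at least $1/(2\sqrt{2u})$ on $[u,2u]$.

Since $\ell\ge n/3$, more than $\ell/8$ wrong coordinates would imply
$$\mathrm{TV}(P_{R_w},\hat P)>\frac\Delta{96},\qquad\mathrm{KL}(P_{R_w}\|\hat P)>\frac{\Delta^2}{768u}.$$
For TV, choose $u=1/2$ and $\Delta=96\epsilon$. For KL, choose $u=\max(\rho,768\epsilon^2)$ and $\Delta=\epsilon\sqrt{768u}$. Both choices satisfy the constraints above. For a valid learner, the expected fraction of wrong coordinates is then at most $1/8+1/4=3/8$.

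Let $d_{w,i}$ be the TV distance between the laws of $\hat w_i$ under $w$ and under $w$ with bit $i$ flipped. The two error probabilities sum to at least $1-d_{w,i}$. Hence the average of $d_{w,i}$ over $w$ and $i$ is at least $1/4$.

Put $n_{w,i}=\mathbb E_w(N_{x_i}+N_{y_i})$. If the worst-case cost is $Q$, the average of $n_{w,i}$ is at most $Q/\ell$. Lemma 2 and Pinsker's inequality give
$$d_{w,i}\le n_{w,i},\qquad\text{and, if }\kappa>0,\qquad d_{w,i}\le\frac\Delta{2\kappa}\sqrt{n_{w,i}} .$$
Averaging and applying Jensen's inequality, we obtain
$$Q\ge\frac\ell4\max\Big\{1,\frac{\kappa^2}{\Delta^2}\Big\}.$$
Substituting the two choices of $\Delta$ proves the theorem. ∎
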